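# Private Space Partitioning: Relative Entropy Coding of Log-Concave Targets in Polynomial Time for Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative entropy coding (REC) communicates a sample from a target $Q$ with the help of a shared coding distribution $P$. He, Flamich and Hernández-Lobato accelerate it with a shared partition of the space. Their codelength bound has an extra term that grows with the number of bins. We give an exact scheme in which the sender partitions the space privately, after seeing $Q$, and the extra term disappears. Its codelength bound is smaller than theirs for every channel and every number of bins. For large mutual information, it is within any prescribed $\delta>0$ of the best bound that can be stated in terms of mutual information. For log-concave $P$ and $Q$ on $\mathbb R^d$ with $D_{\rm KL}[Q\|P]\le K$, the expected runtime is $2^{O(d)}\mathrm{poly}(K,1/\delta)$. Neither factorization nor a bounded density ratio is needed. In contrast, on a Gaussian channel with mutual information $I$, their algorithm needs $2^{(1-1/d)I-o(I)}$ samples to reach a comparable codelength, whichever partition it uses.

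## 1 Introduction

Suppose a sender observes data $X$ and wants a receiver to obtain a random representation $Z\sim Q_{Z|X}$. The two share randomness, and the sender wishes to transmit few bits. This task is called *relative entropy coding* (REC), or channel simulation. It serves as a replacement for quantization in learned and in differentially private compression.

The achievable codelength is well understood. Write $I=I[X;Z]$ and $\log=\log_2$. Li and El Gamal (2018) proved the bound $I+\log(I+1)+4$. Li (2026) showed that, as $I\to\infty$, the best bound depending only on $I$ is

$$I+\log I+c_*+o(1),\qquad c_*=(1-\gamma)\log e-\log\log e\approx0.081,\tag{1}$$

where $\gamma$ is Euler's constant. However, the encoders behind these bounds inspect at least $2^{D_{\rm KL}[Q\|P]}$ candidates on average. Fast one-dimensional algorithms exist, but applying them to each coordinate incurs a logarithmic overhead for each coordinate.

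He, Flamich and Hernández-Lobato (2024) let both parties divide the space into $J$ bins of equal prior mass, so that the sender can concentrate on promising bins. Their main theorem (Theorem 3.1 there) bounds the entropy of the message by

$$I+\bar\epsilon_J+\log(I-\log J+\bar\epsilon_J+1)+4,\qquad \bar\epsilon_J=\mathbb E\max\Big\{0,\ \log J-\log\frac{dQ_{Z|X}}{dP}(Z)\Big\}.\tag{2}$$

A fine partition makes the search fast, but it also makes $\bar\epsilon_J$ large. Our goal is to remove this conflict. We contribute the following.

- We construct an exact REC scheme whose message has entropy at most $I+\log(I-\log J+2\bar\epsilon_J+1)+3+\delta$, for all $J$ at once. This is always below (2), and $\bar\epsilon_J$ now appears only inside the logarithm. The scheme also attains (1) up to $\delta$ (Theorem 3.1).
- We show that the sender can search with bins that depend on $Q$ and are never communicated. They may be parallelepipeds of any size and orientation (Theorem 3.3).
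- For log-concave $P$ and $Q$, including Gaussians with arbitrary covariance matrices, we obtain expected runtime $2^{O(d)}\mathrm{poly}(K,1/\delta)$ (Theorem 4.1). To our knowledge, codelength $I+\log I+O(1)$ in time polynomial in $K$ was not previously known for general Gaussian targets, even in the plane.
- We prove that no choice of partition lets the algorithm of He et al. do the same (Proposition 4.2).

## 2 Preliminary

**Relative entropy coding (REC).** All spaces are standard Borel. We write $Q=Q_{Z|X}$, $r=dQ/dP$ and
$$I=\mathbb E_X D_{\rm KL}[Q\|P].$$
This equals $I[X;Z]$ when $P$ is the marginal law of $Z$, although our results allow any $P$. A scheme is *exact* if the receiver's output has law $Q$ given $X$. Following He et al., we measure codelength by the entropy of the message, which a prefix code attains within one bit. We often use $\mathbb E_Q[1/r]\le1$.

**Poisson functional representation (PFR).** PFR pairs shared independent samples $Z_n\sim P$ with the arrival times $T_n$ of a unit-rate Poisson process. It transmits the index minimizing the *score* $T_n/r(Z_n)$. The selected sample has law $Q$ (Li and El Gamal, 2018). Scanning the candidates in order takes at least $\sup r$ samples on average (Maddison, 2016).

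**Shared space partitioning.** Given shared bins $B_1,\dots,B_J$ with $P(B_j)=1/J$, He et al. let the sender choose weights $\pi$ and run PFR with the proposal $P'=\sum_j\pi(j)P(\cdot\mid B_j)$. The message consists of the selected bin and an index within it.

**Model of computation.** Real arithmetic, comparisons, $\exp$, $\ln$, reading a uniform random real, and evaluating a normalized density each cost one step. There is no unit-cost rounding, so binary digits are extracted by bisection. Computations on integers and rationals are charged per bit. The symbol $\mathrm{poly}$ denotes a polynomial whose degree does not depend on $d$.

**Lattice algorithms.** We use two results of Dadush, Peikert and Vempala (2011).

- **(L1)** The integer points of a rational ellipsoid $\mathcal E\subset\mathbb R^n$ can be listed in time $2^{O(n)}(1+|\mathcal E\cap\mathbb Z^n|)$ times a polynomial in the input length. This is their Proposition 4.1, based on Micciancio and Voulgaris (2010).
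- **(L2)** Let a convex body $C\subset\mathbb R^n$ be given by a weak membership oracle, and let it lie between the origin-centred balls of radii $2^{-b}$ and $2^b$. In expected time $2^{O(n)}\mathrm{poly}(b)$, and without error, one can compute a rational ellipsoid of volume at most $2^{O(n)}\mathrm{vol}(C)$ and $2^{O(n)}$ rational translates of it that cover $C$. This is their Theorem 3.5, stated for large $n$. For bounded $n$, a weak Löwner–John ellipsoid suffices (Grötschel, Lovász and Schrijver, 1988).

## 3 Relative Entropy Coding with Private Space Partitioning

The term $\bar\epsilon_J$ arises because the message names a bin. The sender could omit the bin if she could look up which members of one global list of candidates lie in it. So, *can the list be arranged so that it is searchable in any bin, including bins chosen afterwards?*

Arithmetic progressions on a torus have this property. Finding the indices $n$ for which $\beta+n\alpha \bmod 1$ lies in a parallelepiped is a lattice-point problem in one extra dimension. The difficulty is that these candidates are only pairwise independent, so the minimum-score rule is biased. We use short progressions to keep the bias small, and then remove it with an acceptance step.

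### 3.1 Coding Scheme

Let $\theta\le1/16$ be a power of $1/2$. Put $n_0=\theta^{-2}$ and $L=\ln(1/\theta)$.

1. **Sampler.** The parties agree on a finite-dimensional torus $\Omega$ and a measurable map $\phi$ from $\Omega$ to the sample space, extended by a failure symbol $\bot$. The image $\tilde P$ of the uniform measure must satisfy $\tilde P\ge(1-\theta)^2P$. Such a map always exists, even with $\tilde P=P$.

2. **Tables.** For each round they share an independent *table* of seeds $\omega_1,\omega_2,\ldots\in\Omega$. The first $n_0$ seeds, the *head*, are independent and uniform. For each *scale* $j\ge0$, the indices in $(n_02^j,n_02^{j+1}]$ are cut into $n_0$ *runs* of $2^j$ consecutive indices. Each run has its own independent uniform $\alpha,\beta\in\Omega$, and its seeds are
$$\beta,\quad\beta+\alpha,\quad\dots,\quad\beta+(2^j-1)\alpha.$$

3. **Shells.** The sender privately chooses disjoint sets $D_0,D_1,\dots$ of total $Q$-mass one, with $Q(D_k)\le\theta^k$. Taking $D_0$ to be the whole space is allowed. She sets
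$$g_k=\theta^{-k}\,\mathbf 1_{D_k}\,\frac{dQ}{d\tilde P},\qquad g_k(\bot)=0.$$

4. **Rounds.** She repeats the following until she accepts.

   (a) She draws $k\ge0$ with probability $(1-\theta)\theta^k$.

   (b) She gives each seed a private time. In the head, $T_1<\dots<T_{n_0}$ are the order statistics of $n_0$ independent uniform variables on $(0,n_0)$. For $n>n_0$, the times $T_n$ are independent and uniform on $(n-1,n)$. The *entry* $(\omega_n,T_n)$ has score $T_n/g_k(\phi(\omega_n))$.

   (c) She finds all entries with score at most $L$. We call this a *search*. If one of them has a strictly smaller score than all the others, it is the *winner*. Otherwise the round fails.

   (d) If the winner is $(\omega,T)$ and has score $\tau$, she accepts it with probability
$$e^{-\tau-2\theta}\big/a_k(\omega,T),\tag{3}$$
   where $a_k$ is defined below.

5. **Message.** She sends the round number $G$ and the index $N$ of the accepted entry. The receiver outputs $\phi(\omega_N)$ from table $G$.

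To define $a_k$, we form a *table planted at* $(\omega,T)$ from fresh private randomness.

- If $T\le n_0$, generate a table and its times with only $n_0-1$ head entries.
- If $T>n_0$, let $n=\lceil T\rceil$ and generate a table and its times. In the run containing $n$, replace the seed of each index $n'$ by $\omega+(n'-n)\alpha$. Then delete entry $n$.

Now $a_k(\omega,T)$ is the probability that the planted table has no entry with score at most $\tau$.

The sender never computes this probability. One search in a planted table gives her a coin of bias $a_k(\omega,T)$. Lemmas A.1 and A.2 turn an expected $O(\theta^{-3})$ such coins into a coin of bias exactly (3).

### 3.2 Codelength of the Two-Part Code

**Theorem 3.1.** *For every $\delta\in(0,1/2]$ there is a $\theta$ with $1/\theta=O(\delta^{-2})$ such that the following holds. Let $X,Z$ and $P$ satisfy $I<\infty$, and use any sampler and shells allowed in Section 3.1. Then the scheme stops almost surely and is exact. For every real $J\ge1$,*

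$$\mathbb H[G,N]\le I+\log(I-\log J+2\bar\epsilon_J+1)+3+\delta.\tag{4}$$

*Moreover,*

$$\mathbb H[G,N]\le I+\log I+c_*+\delta+o(1),\tag{5}$$

*where the $o(1)$ term depends only on $I$ and vanishes as $I\to\infty$.*

The proof is in Appendix A.1. To compare (4) with (2), put $A=I-\log J+\bar\epsilon_J$. This equals $\mathbb E\max\{0,\log(r/J)\}$, so $A\ge0$ and
$$\log(A+\bar\epsilon_J+1)\le\log(A+1)+\log(1+\bar\epsilon_J).$$
Thus (4) replaces the extra cost $\bar\epsilon_J$ by at most $\log(1+\bar\epsilon_J)$, and the constant $4$ by $3+\delta$. Since $\log(1+y)\le y+0.09$, it is strictly below (2) in every case.

For example, take $n$ independent copies of a channel whose information density has finite nonzero variance, and let $\log J=I$. The excess over $I$ is $\Theta(\sqrt n)$ in (2) and $\frac12\log n+O(1)$ in (4).

### 3.3 Runtime for General Private Partitions

PFR achieves codelengths of this kind at exponential cost. What matters in Theorem 3.1 is that it holds for tables that can be searched quickly. We now describe the bins that the search uses.

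**Definition 3.2.** A *bin* is a pair $(B,h)$. Here $B=c+A[0,1]^d$, with $c$ rational and $A$ rational and nonsingular, and $h>0$ is rational. Its *weight* is $h\,\mathrm{vol}(B)$. For positive integers $M$ and $b$, an *$(M,b)$-cover* of a density $f$ on $\mathbb R^d$ is a sequence of finite lists of bins, called levels $t=0,1,\dots$, such that:

1. whenever $f(z)>0$, some bin satisfies $z\in B$ and $f(z)\le h$;
2. level $t$ has at most $M$ bins, of total weight at most $M2^{-t}$;
3. each numerator and denominator in level $t$ has at most $b(t+1)$ bits, and the level can be produced in time $\mathrm{poly}(d,M,b,t)$.

The first bin satisfying condition 1 is the *home* of $z$. Grouping points by their homes partitions the set $\{f>0\}$.

**Theorem 3.3.** *Suppose both parties have a cover of the density $p$ of $P$, and the sender has a cover of the density $q$ of $Q$. Let $M$ and $b$ bound the parameters of both covers. There are a sampler, depending only on $p$, its cover and $\delta$, and a choice of shells for which the scheme of Theorem 3.1 encodes and decodes in expected time*
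$$2^{O(d)}\,\mathrm{poly}(M,b,1/\delta).$$

The proof is in Appendix A.2. The sender's bins enter this bound through their bit length, so they may be exponentially thin. They do not enter the codelength bounds at all. In particular, $J$ in (4) is only a parameter of the analysis.

## 4 Exemplifying the Choice of Partition

### 4.1 Log-Concave Distributions

Let $Q$ have mean $\mu$ and covariance $\Sigma$. We call $z$ a *rough mean* of $Q$ if $\|\Sigma^{-1/2}(z-\mu)\|_2\le1/20$.

**Theorem 4.1.** *Let $P$ and $Q$ have log-concave densities on $\mathbb R^d$. Suppose both parties can evaluate $p$ and know its mean and covariance. Suppose the sender can evaluate $q$, and knows a rough mean of $Q$ and a number $K\ge\max\{1,D_{\rm KL}[Q\|P]\}$. Then the scheme of Theorem 3.1 can be run in expected time*
$$2^{O(d)}\,\mathrm{poly}(K,1/\delta),$$
*including the construction of both covers. The receiver needs no information about $Q$ or $K$.*

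The proof is in Appendix A.3. The runtime is polynomial in $K$ whenever $d=O(\log K)$, and the constants in (4) and (5) do not depend on $d$.

The theorem covers every pair of nondegenerate Gaussians. This includes pairs with unbounded density ratio, for which the stopping rule of PFR is never met. It also dispenses with two requirements that He et al. list as limitations of their implementation: axis-aligned bins, and shared knowledge of the information carried by each coordinate.

Theorem 3.3 handles mixtures as well. A mixture density is at most the maximum of its components. Hence merging $(M,b)$-covers of $m$ components level by level gives an $(mM,b)$-cover of the mixture.

### 4.2 Why a Shared Partition Is Not Enough

Let $0<\sigma^2\le1/2$. Take $v$ uniform on the unit sphere and an independent $x\sim\mathcal N(0,1-\sigma^2)$. Set

$$X=(v,x),\qquad Q=\mathcal N\big(xv,\ \mathrm{Id}-(1-\sigma^2)vv^\top\big).\tag{6}$$

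The target is thin in a direction that the receiver does not know. The marginal of $Z$ is $P=\mathcal N(0,\mathrm{Id})$, and $I=\log(1/\sigma)$.

**Proposition 4.2.** *For the channel (6), fix any measurable partition into $J$ bins of equal $P$-mass, and let $\pi$ depend arbitrarily on $X$. The message of PFR with shared space partitioning has entropy at least $\log J$, and*
$$\mathbb E_X D_{\rm KL}[Q\|P']\ge I-\frac{\log J}{d}-\frac12.$$
*In particular, the algorithm draws at least $2^{I-1/2}J^{-1/d}$ samples on average.*

The proof is in Appendix A.4. Fix $d\ge2$ and let $I\to\infty$. With a shared partition, codelength $I+o(I)$ forces $2^{(1-1/d)I-o(I)}$ samples, while polynomial runtime forces codelength at least $(d-o(1))I$. On the same channel $D_{\rm KL}[Q\|P]\le I+x^2$. Theorem 4.1 therefore gives codelength $I+\log I+O(1)$ in expected time $\mathrm{poly}(I)$.

## 5 Related Works

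The closest work is that of He et al. (2024), from whom we take the idea of guiding the search by a partition. Fast exact schemes for one-dimensional problems with unimodal structure were given by Flamich, Markou and Hernández-Lobato (2022), Hegazy and Li (2022) and Flamich (2023); see the survey of Flamich and Gündüz (2026). Theis and Yosri (2022), Ling and Li (2024) and Kobus, Theis and Gündüz (2024) use dithered lattices as quantizers, fitted to a noise shape or scale known to both parties. Linear and polar codes give scalable schemes for binary-output, exchangeable-noise and finite-input channels (Sriramu et al., 2024; Zhao and Li, 2025; Rowan, Phan and Khisti, 2026). Those schemes address long blocks, whereas we treat one high-information target of unknown shape. Agustsson and Theis (2020) give a hardness result for unrestricted targets.

Hill et al. (2026) and Li (2026) give sharp codelength bounds without restricting the runtime. The $\frac12\log n$ redundancy for product channels is due to Sriramu and Wagner (2024).

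Several of our tools are borrowed. Pairwise independent progressions go back to Joffe (1971) and Chor and Goldreich (1989). Sampling by limited independence and a search oracle appears in Bellare, Goldreich and Petrank (2000). Lattice search in fixed dimension begins with Lenstra (1983). The sorted head resembles ordered random coding (Theis and Yosri, 2022), and bounding the index through its arrival time follows Li and El Gamal (2018). The acceptance step is a Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005), which we build with the staged random walk of Huber (2016).

## 6 Conclusions and Limitations

A searchable table lets the sender partition the space as finely as she likes without paying for the partition. For log-concave distributions in any fixed dimension, this gives exact REC in polynomial time at the codelength (1), up to $\delta$.

The runtime is still exponential in $d$, so the gain is largest when $K$ is much larger than $d$. We do not know whether this dependence is necessary. Our decoding bound has the same factor $2^{O(d)}$, whereas the decoder of He et al. is fast for factorized priors. The runtime guarantee needs covers and uses exact real arithmetic, and we have not implemented the scheme. Finally, (1) is optimal as a bound over all channels, and particular channels can admit shorter codes.

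## References

- E. Agustsson and L. Theis. Universally quantized neural compression. *NeurIPS*, 2020.
- M. Bellare, O. Goldreich and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 2000.
- B. Chor and O. Goldreich. On the power of two-point based sampling. *Journal of Complexity*, 1989.
- D. Dadush, C. Peikert and S. Vempala. Enumerative lattice algorithms in any norm via M-ellipsoid coverings. *FOCS*, 2011. Numbering as in arXiv:1011.5666.
- G. Flamich. Greedy Poisson rejection sampling. *NeurIPS*, 2023.
- G. Flamich and D. Gündüz. Data compression with stochastic codes. arXiv:2602.07635, 2026.
- G. Flamich, S. Markou and J. M. Hernández-Lobato. Fast relative entropy coding with A* coding. *ICML*, 2022.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- J. He, G. Flamich and J. M. Hernández-Lobato. Accelerating relative entropy coding with space partitioning. *NeurIPS*, 2024. arXiv:2405.12203.
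- M. Hegazy and C. T. Li. Randomized quantization with exact error distribution. *ITW*, 2022.
- S. Hill, F. Alajaji, T. Linder and G. Flamich. Rejection sampling is optimal for relative entropy coding. arXiv:2604.23076, 2026.
- M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 2016.
- A. Joffe. On a sequence of almost deterministic pairwise independent random variables. *Proceedings of the AMS*, 1971.
- M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.
- S. Kobus, L. Theis and D. Gündüz. Gaussian channel simulation with rotated dithered quantization. *ISIT*, 2024.
- H. W. Lenstra. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 1983.
- C. T. Li. The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397, 2026.
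- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.
- C. W. Ling and C. T. Li. Rejection-sampled universal quantization for smaller quantization errors. *ISIT*, 2024.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- C. J. Maddison. A Poisson process model for Monte Carlo. In *Perturbations, Optimization, and Statistics*, 2016.
- D. Micciancio and P. Voulgaris. A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations. *STOC*, 2010.
- Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.
- J. Rowan, B. Phan and A. J. Khisti. Scalable discrete-to-continuous channel simulation for compression and privacy. arXiv:2609.12067, 2026.
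- S. M. Sriramu, R. Barsz, E. Polito and A. B. Wagner. Fast channel simulation via error-correcting codes. *NeurIPS*, 2024.
- S. M. Sriramu and A. B. Wagner. Optimal redundancy in exact channel synthesis. *ISIT*, 2024.
- L. Theis and N. Yosri. Algorithms for the communication of samples. *ICML*, 2022.
- J. Zhao and C. T. Li. Rejection-sampled linear codes for lossy compression and channel simulation. arXiv:2506.09239, 2025.

## A Proofs and Derivations

### A.1 Proof of Theorem 3.1

We first show that the acceptance step can be carried out. We then determine the law of the output, and finally bound the entropy.

**Lemma A.1.** *Given $c>0$, $\theta\in(0,1]$ and a coin of unknown bias $a\in[ce^\theta,1]$, one can generate a coin of bias exactly $c/a$. The expected number of flips and other steps is $O(1/(c\theta^2))$.*

*Proof.* For $i\ge0$, let
$$c_i=c\exp\big(\tfrac\theta2(1-2^{-i})\big),\qquad y_i=2^i\lceil12/\theta\rceil.$$
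Start a counter at $y=1$ in stage $0$. A step of stage $i$ increases $y$ by one with probability $a/2$ and decreases it by one with probability $c_i/2$. This needs at most one flip of the given coin. If $y$ reaches $0$, output $1$. If $y$ reaches $y_i$, move to stage $i+1$ with probability $(c_i/c_{i+1})^{y_i}\le e^{-3}$, and otherwise output $0$.

The drift in each stage is $(a-c_i)/2\ge c\theta/4$. By optional stopping, stage $i$ lasts at most $4y_i/(c\theta)$ steps on average. It is reached with probability at most $e^{-3i}$. Summing over $i$ gives the time bound.

Consider the process $(c_i/a)^y$, set to zero upon output $0$. Both the steps and the stage changes preserve its conditional mean, so it is a martingale in $[0,1]$. It starts at $c/a$ and ends at the output. ∎

Fix $Q\ll P$ and $k$, and write $g=g_k\circ\phi$. Then $\int_\Omega g\,d\omega\le1$.

We may generate the head as $n_0$ independent entries, each with a uniform seed and a uniform time in $(0,n_0)$, and number them by time afterwards. A *group* is one such head entry, or one run. We use three facts.

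1. The groups are independent.
2. The laws of all the entries sum to the measure $d\omega\,dT$ on $\Omega\times(0,\infty)$.
3. Given that a particular entry equals $(\omega,T)$, the other entries form a table planted at $(\omega,T)$. In that table the groups are still independent, and each remaining entry has its unconditional law.

For fact 3, note that $\alpha$ is independent of any single seed $\beta+i\alpha$ of its run. Also, multiplication by a nonzero integer preserves the uniform measure on $\Omega$.

**Lemma A.2.** *If $\tau=T/g(\omega)\le L$, then $a_k(\omega,T)\ge e^{-\tau-\theta}$.*

*Proof.* Let $w(y)$ be the measure of $\{g\ge y\}$. Then $w(y)\le1/y$ and $\int_0^\infty w(y)\,dy\le1$. For a group $\Gamma$, let $\nu_\Gamma$ be its expected number of entries with score at most $\tau$ in an ordinary table. By fact 2,
$$\sum_\Gamma\nu_\Gamma=\int_0^\infty w(T'/\tau)\,dT'\le\tau.$$
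The $n_0$ head groups have the same law, so each has $\nu_\Gamma\le\tau/n_0$. A run at scale $j$ occupies a time interval of length $2^j$, on which $w(T'/\tau)\le\tau/(n_02^j)$. So it also has $\nu_\Gamma\le\tau/n_0$.

By fact 3 and a union bound inside each group,
$$a_k(\omega,T)\ge\prod_\Gamma(1-\nu_\Gamma)\ge\exp\Big(-\sum_\Gamma\nu_\Gamma-\sum_\Gamma\nu_\Gamma^2\Big)\ge e^{-\tau-\tau^2/n_0}.$$
Here we used $1-y\ge e^{-y-y^2}$ on $[0,1/2]$. Finally $L^2\le1/\theta$, so $\tau^2/n_0\le\theta$. ∎

Thus Lemma A.1 applies with $c=e^{-\tau-2\theta}\ge\theta e^{-2\theta}$. It implements (3) with $O(\theta^{-3})$ planted searches on average.

**Lemma A.3.** *Each round succeeds with probability $\varrho=(1-\theta)^2e^{-2\theta}$. The output $Z$ has law $Q$. The accepted score $\tau$ is independent of $Z$, and has the standard exponential law conditioned on $[0,L]$. If $k(Z)$ denotes the shell containing $Z$, then*
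$$\mathbb E[N\mid Z,\tau]\le1+(1-\theta)^{-2}\theta^{-k(Z)}\,\tau\,r(Z).\tag{7}$$

*Proof.* Fix $k$ and sum over the entries, using facts 2 and 3. The winner has sub-probability density $a_k(\omega,T)$ on $\{T\le Lg(\omega)\}$. Acceptance changes this density to $e^{-T/g(\omega)-2\theta}$.

Substitute $T=\tau g(\omega)$ and $z=\phi(\omega)$, and average over $k$. The accepted pair $(z,\tau)$ then has sub-probability law
$$\sum_k(1-\theta)\theta^k\,g_k(z)\,\tilde P(dz)\,e^{-\tau-2\theta}d\tau=(1-\theta)e^{-2\theta}\,Q(dz)\,e^{-\tau}d\tau,\qquad0<\tau\le L.$$
Its total mass is $\varrho$. The rounds are independent and identically distributed, so the first three claims follow.

We next show that $\mathbb E[N\mid k,\omega,T]\le1+T$ for the accepted entry. If $T>n_0$, this holds because $N=\lceil T\rceil$.

If $T\le n_0$, then $N-1$ counts the other head entries with time below $T$. Given the winner, these entries are independent, each conditioned to have score above $\tau$. The probability of this condition is nondecreasing in the entry's time. Each of them therefore precedes $T$ with conditional probability at most $T/n_0$. Given $(k,\omega,T)$, acceptance is independent of these entries, so the bound follows.

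To obtain (7), use $T=\tau\theta^{-k(Z)}(dQ/d\tilde P)(Z)$ and $dQ/d\tilde P\le(1-\theta)^{-2}r$. ∎

*Proof of Theorem 3.1.* Lemma A.3 gives termination and exactness.

**Reduce to a length function.** Call $\ell:[1,\infty)\to\mathbb R$ *admissible* if it is concave and nondecreasing, and
$$\sum_{n\ge1}2^{-\ell(n)}\le1,\qquad\ell(uy)\le\ell(y)+2\log u\quad(u,y\ge1).$$
Let $\xi$ be standard exponential and independent of $(X,Z)$. It stochastically dominates $\tau$. Jensen's inequality and (7) give
$$\mathbb E\,\ell(N)\le\mathbb E\,\ell(1+\xi r)+2\,\mathbb E[k(Z)]\log\frac1\theta+4\log\frac1{1-\theta}.$$
Here $\mathbb E[k(Z)]\le\sum_kk\theta^k\le2\theta$.

For every input, $G$ is geometric with the same parameter $\varrho\ge1-4\theta$. Hence $\mathbb H[G]=O(\theta\log(1/\theta))$. Also $\mathbb H[N]\le\mathbb E\,\ell(N)$ by Gibbs' inequality. We can therefore choose $\theta$, with $1/\theta=O(\delta^{-2})$, so that every admissible $\ell$ satisfies
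$$\mathbb H[G,N]\le\mathbb E\,\ell(1+\xi r)+\delta.\tag{8}$$

**Derive (4).** For $s\in(0,1]$, let
$$\ell(y)=(1-s)\log y+2s\log(y+J-1)-s\log J+\log(2/s).$$
Since $n+J-1\ge\max\{n,J\}$, comparison with an integral gives
$$\sum_{n\ge1}2^{-\ell(n)}\le\frac s2\int_0^\infty\frac{J^s\,y^{s-1}}{\max\{y,J\}^{2s}}\,dy=1.$$
The other conditions are immediate, so $\ell$ is admissible.

By concavity, $\mathbb E\,\ell(1+\xi r)\le\mathbb E\,\ell(1+r)$. The inequality $(r+J)^2\le4rJ\max\{r/J,J/r\}$ yields
$$\ell(1+r)\le\log r+(1-s)\log(1+1/r)+s\big(2+|\log(r/J)|\big)+\log(2/s).$$
Jensen's inequality gives $\mathbb E\log(1+1/r)\le1$. Moreover,
$$\Delta:=\mathbb E|\log(r/J)|=I-\log J+2\bar\epsilon_J.$$
Hence $\mathbb E\,\ell(1+r)\le I+2+s(1+\Delta)+\log(1/s)$. Taking $s=1/(1+\Delta)$ in (8) proves (4).

**Derive (5).** In this step, measure $I$ and all lengths in nats, and let $I$ be large. Put $s=1/I$, $R=I^{1/4}$ and $\rho=I^{-1/10}$. Define
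$$\ell_1(y)=(1+s)\ln y+\ln\frac{1+I}{1-1/R},\qquad\ell_2(y)=2\ln y+\ln(2R).$$
We have $\sum_ne^{-\ell_1(n)}\le1-1/R$ and $\sum_ne^{-\ell_2(n)}\le1/R$. So $\ell=\min\{\ell_1,\ell_2\}$ is admissible. We claim that, uniformly in $r>0$,
$$\mathbb E_\xi\,\ell(1+\xi r)\le(1+s)\ln\max\{r,\rho\}+\ln I-\gamma+o(1).$$

For $r\ge R$, use $\ell_1$. We have $\ln(1+\xi r)\le\ln r+\ln(\xi+1/R)$, and $\mathbb E\ln(\xi+1/R)\to-\gamma$.

For $r<R$, use $\ell_2$. The left side is at most $2\ln(1+R)+\ln(2R)=\frac34\ln I+O(1)$. The right side is at least $\frac45\ln I-O(1)$. This proves the claim.

Since $\ln\max\{r,\rho\}\le\ln r+\rho/r$, averaging gives
$$\mathbb E\,\ell(1+\xi r)\le(1+s)(I+\rho)+\ln I-\gamma+o(1)=I+\ln I+1-\gamma+o(1).$$
Converting to bits and applying (8) proves (5). ∎

### A.2 Proof of Theorem 3.3

We begin with the search inside one progression. Write $d'=d+1$, and let $\{u\}$ denote the coordinatewise fractional part of a vector $u$. A ball of radius $O(\sqrt{d'})$ in $\mathbb R^{d'}$ has volume $2^{O(d)}$.

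**Lemma A.4.** *Let $R$ be the set of $u\in\mathbb R^{d'}$ with $\|Au-c\|_\infty\le1$, where $A$ is nonsingular and $A,c$ are rational of total bit length $b'$. Let $\alpha,\beta\in[0,1)^{d'}$ be random, with $\{\beta+n\alpha\}$ uniform for all but at most one integer $n$. Then all $n$ with $0\le n<2^j$ and $\{\beta+n\alpha\}\in R$ can be listed in expected time*
$$2^{O(d)}\big(1+2^j\,\mathrm{vol}(R)\big)\,\mathrm{poly}(j,b').$$

*Proof.* For $(n,w)\in\mathbb R\times\mathbb R^{d'}$, put $u=\beta+n\alpha-w$. Define $\hat u$ in the same way from rational roundings of $\alpha$ and $\beta$. With $\mathrm{poly}(j,b')$ digits we can ensure
$$\|u-\hat u\|_\infty\le1\quad\text{and}\quad\|A(u-\hat u)\|_\infty\le1\qquad\text{whenever }|n|\le2^{j+1}.$$
Consider the set $\mathcal E$ of $(n,w)$ with
$$4^{-j}n^2+\frac{\|\hat u\|_2^2}{4d'}+\frac{\|A\hat u-c\|_2^2}{4d'}\le3.$$
The coefficients are rational and the quadratic part is positive definite. So $\mathcal E$ is a rational ellipsoid, unless it is empty or a single point, and those cases are trivial.

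If $n$ is a required index and $w=\lfloor\beta+n\alpha\rfloor$, each of the three terms is at most $1$. It therefore suffices to list the integer points of $\mathcal E$ by (L1), and to keep those with $0\le n<2^j$ and $u\in R\cap[0,1)^{d'}$.

It remains to count the integer points. Each satisfies
$$|n|\le2^{j+1},\qquad\|u\|_2\le5\sqrt{d'},\qquad\|Au-c\|_2\le5\sqrt{d'}.$$
Suppose $\{\beta+n\alpha\}$ is uniform. Then the expected number of $w\in\mathbb Z^{d'}$ satisfying the third inequality is the volume of the set of $u$ that it defines. This volume is $2^{O(d)}\mathrm{vol}(R)$.

For the exceptional $n$, the second inequality leaves $2^{O(d)}$ choices of $w$. Indeed, the unit cubes centred at the corresponding points $u$ have disjoint interiors and lie in a ball of radius $6\sqrt{d'}$. Summing over $n$ finishes the proof. ∎

*Proof of Theorem 3.3.* We construct the sampler and the shells, reduce a search to Lemma A.4, and add up the costs.

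**Construct the sampler.** We first give the prior heavy tails, so that only a few scales need to be searched. Let $C_t=[-2^t,2^t]^d$ for $t\ge0$, and $C_{-1}=\emptyset$. Let $p_0$ spread mass $2^{-t-1}$ uniformly over $C_t\setminus C_{t-1}$. Put $p_1=(1-\theta)p+\theta p_0$. Then
$$p_1(z)\ge\theta\,2^{-(d+1)(t+1)}\qquad(z\in C_t).\tag{9}$$

Let $M_P\le M$ be the first parameter of the shared cover. To level $t$ add the bin $C_t$, with height equal to the value of $p_0$ on $C_t\setminus C_{t-1}$. Its weight is at most $2^{-t}$. Since $p_1\le\max\{p,p_0\}$, this gives an $(M_P+1,O(b+d))$-cover of $p_1$.

Put $V=2(M_P+1)$. Give each level-$t$ bin $(B,h)$ an interval of length $h\,\mathrm{vol}(B)/V$. Place these intervals consecutively in $[1-2^{-t},1-2^{-t-1})$, where they fit by condition 2 of Definition 3.2. Let $\Phi_B$ be a rational affine bijection of $\mathbb R^{d'}$ that maps the product of this interval with $[0,1]^d$ onto $B\times[0,h]$. It multiplies volumes by $V$.

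A *trial* $u\in[0,1)^{d'}$ succeeds with result $z$ if all of the following hold:

- its first coordinate $u_1$ lies in the interval of a bin $(B,h)$;
- writing $\Phi_B(u)=(z,y)$, this bin is the home of $z$ in the cover of $p_1$;
- $y\le p_1(z)$.

Every $z$ has exactly one home. So the result of a uniform trial has sub-probability density $p_1/V$.

A seed consists of $m=\lceil VL\rceil$ trials. The map $\phi$ returns the result of the first successful trial, or $\bot$ if there is none. On $\mathbb R^d$, the law $\tilde P$ then has density $\kappa p_1$, where
$$\kappa=1-(1-1/V)^m\ge1-\theta.$$
Hence $\tilde P\ge(1-\theta)^2P$, as required.

**Construct the shells.** Put $\lambda=\lceil\log(2M/\theta)\rceil$. Let $D_k$ consist of the points whose home in the cover of $q$ has level in $[k\lambda,(k+1)\lambda)$. For $k\ge1$, we have $Q(D_k)\le2M2^{-k\lambda}\le\theta^k$. For every $k\ge0$, each bin $(B',h')$ in these levels satisfies
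$$\theta^{-k}h'\,\mathrm{vol}(B')\le M.\tag{10}$$

**Bound the scales.** Fix $k$, and consider an ordinary or a planted table. The search evaluates all head entries directly.

Suppose an entry at scale $j$ has score at most $L$. Its sample $z$ lies in $D_k$. Let $(B',h')$ be the home of $z$ in the cover of $q$. We have
$$n_02^j\le T_n\le\frac{L\theta^{-k}q(z)}{\kappa p_1(z)}.$$
Since $L\le\kappa n_0$, this implies
$$p_1(z)\le2^{-j}\theta^{-k}h'.\tag{11}$$
Put $b_k=b(k+1)\lambda$. The bound on bit lengths gives $h'\le2^{b_k}$ and $z\in C_{b_k+d}$. By (9) and (11),
$$j\le j_k:=(k+1)\lambda+b_k+(d+1)(b_k+d+1).$$

**Locate the entries.** Let $u$ be the trial that produced $z$, through a bin $(B,h)$ of the cover of $p_1$. If this bin has level at least $j$, then
$$u\in[1-2^{-j},1]\times[0,1]^d.$$
Otherwise, (11) gives
$$u\in\Phi_B^{-1}\big(B'\times[0,2^{-j}\theta^{-k}h']\big).$$
As the two bins vary, these are at most $1+j(M+1)\lambda M$ rational parallelepipeds. By (10), each has volume at most $M2^{-j}$.

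Apply Lemma A.4 for every scale $j\le j_k$, each of its $n_0$ runs, each of the $m$ trial positions, and each of these parallelepipeds. This lists every entry outside the head whose score is at most $L$. The lemma's hypothesis also holds in a planted table, whatever the planted entry, because only the deleted index is exceptional.

Discard the deleted index and any duplicates. Then draw the times of the listed entries and compute their scores. This completes the search.

**Bound the cost of a search.** Here $\mathrm{poly}$ means polynomial in $d,M,b,1/\theta$ and $k$. There are $\mathrm{poly}$ calls to Lemma A.4, each of expected cost $2^{O(d)}\mathrm{poly}$. Each call lists at most $M$ non-deleted indices on average.

A listed seed is computed by repeated doubling modulo one, in $O(j+1)$ steps per coordinate. Define its *depth* as the largest $t$ such that one of its trials has $u_1\ge1-2^{-t}$. A seed of depth $t$ can be scored in time $\mathrm{poly}\cdot(t+1)^{O(1)}$. This requires only the levels up to $t$ of the cover of $p_1$, and the levels below $(k+1)\lambda$ of the cover of $q$.

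Every seed, in either kind of table, is uniform. It has depth at least $t$ with probability at most $m2^{-t}$. So the head has expected cost $\mathrm{poly}$. In a run at scale $j$, the listed seeds of depth at most $j$ also have expected cost $\mathrm{poly}$. The deeper seeds, even if all of them were listed, have expected cost at most
$$2^j\sum_{t>j}m2^{-t}\,\mathrm{poly}\cdot(t+1)^{O(1)}=\mathrm{poly}.$$
A search therefore has expected cost $2^{O(d)}\mathrm{poly}$, uniformly over planted entries.

**Sum over rounds.** A round uses one ordinary search and an expected $O(\theta^{-3})$ planted searches. Each planted search uses fresh randomness, so its conditional expected cost obeys the bound above. The geometric variable $k$ has bounded moments of every fixed order. The expected number of rounds is $1/\varrho\le4/3$. Wald's identity now gives the encoding bound.

The decoder repeats one evaluation of a seed and of $\phi$ that the encoder has already made. It therefore satisfies the same bound. ∎

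### A.3 Proof of Theorem 4.1

We use the following facts from Lovász and Vempala (2007, Section 5). A density is *isotropic* if it has mean zero and identity covariance.

- **(F1)** An isotropic log-concave density $f$ on $\mathbb R^d$ satisfies $f(0)\ge2^{-7d}$, $\sup f\le2^{2d+4}f(0)$ and $\sup f\le2^{8d}d^{d/2}$. If $\|z\|_2\le1/9$, then $|\log f(z)-\log f(0)|\le9d\|z\|_2$.
- **(F2)** A real random variable $Y$ with a log-concave density satisfies $(\mathbb EY^2)^{1/2}=O(\mathbb E|Y|)$. If it is isotropic, then $\mathbb P(|Y|>y)\le e^{1-y}$.

Marginals of log-concave densities are log-concave.

**Lemma A.5.** *Let $f$ be a log-concave density with mean $\mu$ and covariance $\Sigma$. Suppose $\|\mu\|_2\le2^{b_0}$ and all eigenvalues of $\Sigma$ lie in $[2^{-b_0},2^{b_0}]$. Given $b_0\ge1$, a rough mean and evaluation access to $f$, one can construct a $(2^{O(d)},2^{O(d)}\mathrm{poly}(b_0))$-cover of $f$ in expected time $2^{O(d)}\mathrm{poly}(b_0)$.*

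*Proof.* We cover one level set of $f$ by parallelepipeds and then dilate them.

**Choose a level set.** Round the rough mean to a rational point $z_0$ of polynomial bit length, with $\|\Sigma^{-1/2}(z_0-\mu)\|_2\le1/18$. By (F1), $f(z_0)$ is within a factor $2^{d/2}$ of $f(\mu)$. Hence $\sup f\le2^{3d+4}f(z_0)$ and $|\log f(z_0)|\le\mathrm{poly}(d,b_0)$. The set
$$C=\{y:f(z_0+y)\ge4^{-d}f(z_0)\}$$
is convex, and $\mathrm{vol}(C)\le4^d/f(z_0)$.

By (F1), $\Sigma^{-1/2}C$ contains the ball of radius $1/18$ and has volume at most $2^{10d}$. Each of its points is the apex of a cone, contained in the set, over an orthogonal equatorial section of this ball. Comparing volumes shows that its radius is at most $2^{O(d\log(2d))}$. Thus (L2) applies to the closure of $C$, with $b=\mathrm{poly}(d,b_0)$.

Restart that algorithm whenever it exceeds twice its expected time bound. Its output then always has length $2^{O(d)}\mathrm{poly}(b_0)$.

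**Pass to parallelepipeds.** Write the resulting ellipsoid as $E=\{y:y^\top U^\top\Lambda Uy\le1\}$, where $U$ is rational and unit triangular, and $\Lambda$ is rational and diagonal. Choose powers of two $s_i$ with $1\le s_i\sqrt{d\Lambda_{ii}}<2$, and put $A=U^{-1}\mathrm{diag}(s_i)$. If $\mathbb B$ is the ball of radius $\sqrt d$, then
$$E\subseteq A\mathbb B\subseteq2E.$$
Since $\mathbb B\supseteq[-1,1]^d$, we get $|\det A|\le\mathrm{vol}(E)$.

The ball $\mathbb B$ meets $2^{O(d)}$ unit grid cubes, which breadth-first search lists. Map them by $A$ and apply the translations from (L2). This gives $2^{O(d)}$ rational parallelepipeds $B_i$ that cover $C$ and have total volume $2^{O(d)}/f(z_0)$.

**Dilate.** Let $F$ be the least power of two that is at least $2^{3d+4}f(z_0)$. Level $t$ consists of the bins
$$\big(z_0+(t+1)B_i,\ F4^{-dt}\big).$$
Its total weight is at most $2^{O(d)}\big((t+1)4^{-t}\big)^d\le2^{O(d)}2^{-t}$. The bit lengths also satisfy Definition 3.2.

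Given $z$, let $t\ge0$ be least with $z-z_0\in(t+1)C$. Then $z$ lies in a bin of level $t$. If $t=0$, we have $f(z)\le F$. If $t\ge1$, then $(z-z_0)/t\notin C$, and log-concavity gives
$$f(z_0)^{1-1/t}f(z)^{1/t}\le f\big(z_0+(z-z_0)/t\big)<4^{-d}f(z_0).$$
Therefore $f(z)\le F4^{-dt}$, as required. ∎

*Proof of Theorem 4.1.* Apply a shared affine map that makes $P$ isotropic. This preserves the divergence and the notion of a rough mean. We bound the mean $\mu$ and covariance $\Sigma$ of $Q$ in terms of $K$.

For a unit vector $v$, (F2) gives $\mathbb E_P\,e^{|\langle v,Z\rangle|/2}=O(1)$. The Donsker–Varadhan inequality then gives $\mathbb E_Q|\langle v,Z\rangle|=O(K)$. By (F2) again, $\mathbb E_Q\langle v,Z\rangle^2=O(K^2)$. So $\|\mu\|_2=O(K)$, and every eigenvalue of $\Sigma$ is $O(K^2)$.

Write $\mathsf h$ for differential entropy. The Gaussian maximum-entropy bound and (F1) give
$$\tfrac12\log\det(2\pi e\Sigma)\ge\mathsf h(Q)\ge-K-\log\sup p\ge-K-O(d\log(2d)).$$
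Together with the upper bound on the eigenvalues, this bounds the least eigenvalue from below. Lemma A.5 thus applies to $q$ with $b_0=O(K+d\log(2dK))$. It applies to $p$ with $b_0=1$.

The parties construct the cover of $p$ with common randomness, so they obtain the same cover. Theorem 3.3 now gives the runtime. The law of $G$ and the length functions in Appendix A.1 do not depend on the covers. Hence (4) and (5) still hold after averaging over their random construction. ∎

### A.4 Proof of Proposition 4.2

Let $B$ be the index of the bin containing $Z$. Since $Z\sim P$, the index $B$ is uniform on $J$ values. It is part of the message, which proves the entropy bound.

Within each bin, $P'$ and $P$ have the same conditional law. The chain rule for relative entropy therefore gives
$$\mathbb E_XD_{\rm KL}[Q\|P']\ge I[X;Z\mid B]\ge I[x;Z\mid B,v]=\mathsf h(x\mid B,v)-\mathsf h(x\mid Z,v).$$

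Put $\rho=1-\sigma^2$. Given $v$, the vector $Z$ is standard Gaussian, so $v$ is independent of $(Z,B)$. Gaussian conditioning gives $x=\rho\langle v,Z\rangle+W$, where $W\sim\mathcal N(0,\rho\sigma^2)$ is independent of $(v,Z)$. Hence
$$\mathsf h(x\mid Z,v)=\tfrac12\log(2\pi e\rho\sigma^2),\qquad\mathsf h(x\mid B,v)\ge\log\rho+\mathsf h(\langle v,Z\rangle\mid B,v).$$

Every orthonormal basis $v_1,\dots,v_d$ satisfies $\sum_i\mathsf h(\langle v_i,Z\rangle\mid B)\ge\mathsf h(Z\mid B)$. Averaging over a uniformly random basis gives
$$\mathsf h(\langle v,Z\rangle\mid B,v)\ge\frac{\mathsf h(Z\mid B)}{d}=\frac12\log(2\pi e)-\frac{\log J}{d}.$$
Combining these bounds and using $\rho\ge1/2$,
$$\mathbb E_XD_{\rm KL}[Q\|P']\ge\log\frac1\sigma+\frac12\log\rho-\frac{\log J}{d}\ge I-\frac12-\frac{\log J}{d}.$$

Given $X$, the algorithm draws at least $\sup dQ/dP'\ge2^{D_{\rm KL}[Q\|P']}$ samples on average. Jensen's inequality completes the proof. ∎
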